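# A damped nonlinear conjugate gradient method with polylogarithmic dependence on the outlying Hessian eigenvalues of strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** On a convex quadratic, $r$ large eigenvalues cost the conjugate gradient method only $r$ extra iterations. We prove a counterpart of this fact for strongly convex $C^2$ functions. Suppose that, at every point of $\mathbb R^n$, the Hessian eigenvalues are at least $\mu$ and at most $r$ of them exceed $L$. Let $\Lambda\ge L$ bound them on the initial level set. The eigenvectors may vary with the point, and no bound on the variation of the Hessian is assumed. We define a restarted nonlinear conjugate gradient method, preconditioned by at most $m$ damped BFGS updates. It accepts any step satisfying the Wolfe conditions written with a damped gradient. With $m$ of order $r^2\log^6(2\Lambda/\mu)$ and a matching damping parameter, it reduces the optimality gap by a factor $\varepsilon$ in $O((m+rL/\mu)\log(1/\varepsilon))$ iterations, from any starting point and for every $n$. We also show that methods working in the span of the gradients may need order $\sqrt{rL/\mu}$ evaluations on this class, so the additive bound of the quadratic case does not carry over.

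**Keywords** Large scale unconstrained optimization, nonlinear conjugate gradient methods, damped quasi-Newton updates, preconditioning, worst case complexity.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $n$ is large, $f$ is twice continuously differentiable, and only function values and gradients are available.

Preconditioning is usually explained through the quadratic case. Let the Hessian have $r$ eigenvalues in $(L,\Lambda]$ and all the others in $[\mu,L]$. Then the linear conjugate gradient method reduces the optimality gap by a factor $\varepsilon$ in $r+O(\sqrt{L/\mu}\,\log(1/\varepsilon))$ iterations [3]. Restarted every $r+1$ steps, it needs $O(r(L/\mu)\log(1/\varepsilon))$ iterations, a fact which Luenberger applied to penalty functions [17]. Neither $n$ nor $\Lambda$ appears in these bounds. Their proofs use polynomials in a fixed matrix, and give no global information when the stiff directions turn with $x$.

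For such ill-conditioned nonlinear problems, Al-Baali, Caliciotti, Fasano and Roma [2] brought Powell's damping [20] into Preconditioned Nonlinear Conjugate Gradient (PNCG) methods. Their experiments favour damping the quasi-Newton updates that form the preconditioner. Their convergence theorem assumes uniformly bounded preconditioners and vanishing steps, and gives no rate. This leaves open what a limited memory preconditioner can be proved to achieve.

Our main result, Theorem 1, is that it can remove the outlying eigenvalues from the complexity, up to logarithms. Let $f$ be $\mu$-strongly convex, with at most $r$ Hessian eigenvalues above $L$ at each point, and let $\Lambda\ge L$ bound the Hessian on the initial level set. A damped PNCG method storing $m=O(r^2\log^6(2\Lambda/\mu))$ pairs of vectors then needs

$$O\big((m+rL/\mu)\log(1/\varepsilon)\big) \tag{1.2}$$

iterations with inexact linesearches. The term containing $L/\mu$ is Luenberger's bound for quadratics. To set the parameters one needs only upper bounds for $r$ and for $\log(\Lambda/\mu)$.

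We know of no earlier first order method, of any type, whose complexity on this class is independent of $n$ and polylogarithmic in $\Lambda/\mu$. The closest results fall into three groups.

- *Conjugate gradient and quasi-Newton methods.* The global bounds in [6] [11] [12] [18] grow with a power of $\Lambda/\mu$.
- *Cutting plane methods.* Their bounds are logarithmic in $\Lambda/\mu$, but grow at least linearly with $n$ (see [10]).
- *Methods exploiting structure.* Beyond quadratics, the treatment of leading eigenvalues in [7] [16] relies on bounds for the variation of the Hessian, which enter polynomially. The method of [13] requires $f$ to split over fixed orthogonal subspaces, and that of [23] requires finitely many smooth pieces.

The proof has two parts. First, our damped BFGS update turns out to be a dilation of space along the gradient, in the sense of Shor [21]. As long as $f$ decreases little, the determinant of the resulting metric grows geometrically, while the distance in that metric to a better point stays bounded. Second, convexity turns the pointwise eigenvalue condition into a statement about whole sets of gradients: they lie near one subspace of small dimension. This limits the growth of the determinant, so $f$ must decrease.

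Section 2 collects the background, and Section 3 defines the method. Section 4 proves (1.2). Section 5 gives two consequences and a lower bound, and Section 6 lists open questions. The cost of the linesearch is estimated in the Appendix.

We write $g(x)=\nabla f(x)$, $g_k=g(x_k)$, $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Euclidean norm is $\|\cdot\|$, and $\|z\|_S^2=z^\top Sz$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and logarithms are natural. Constants hidden in $O(\cdot)$ depend only on the linesearch parameters $c_1,c_2$.

## 2 Preliminaries

### 2.1 The PNCG scheme

A PNCG method computes

$$x_{k+1}=x_k+\alpha_kp_k,\qquad p_{k+1}=-M_{k+1}g_{k+1}+\beta_kp_k, \tag{2.3}$$

with preconditioners $M_k\succ0$. We start from the preconditioned Dai–Yuan parameter [5], namely $\beta_k=g_{k+1}^\top M_{k+1}g_{k+1}/y_k^\top p_k$.

### 2.2 Damped updates

Let $B_k=M_k^{-1}$. Given a vector $\bar y_k$ with $s_k^\top \bar y_k>0$, the BFGS formula is

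$$B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}+\frac{\bar y_k\bar y_k^\top}{s_k^\top \bar y_k}. \tag{2.4}$$

In [1] [20] the vector $\bar y_k$ is a convex combination of $y_k$ and $B_ks_k$. In [2] the second vector is replaced by a surrogate, which may carry a scale factor. We use a combination with positive coefficients which need not sum to one, and we write the update in product form, as in [4].

### 2.3 The class of problems

Let $x^0$ be the starting point and let $\mathcal L=\{x: f(x)\le f(x^0)\}$.

**Assumption 1** *The function $f$ belongs to $C^2(\mathbb R^n)$. There are an integer $1\le r<n$ and constants $0<\mu\le L\le\Lambda$ such that*

*a) $\lambda_n(\nabla^2f(x))\ge\mu$ and $\lambda_{r+1}(\nabla^2f(x))\le L$ for all $x\in\mathbb R^n$;*

*b) $\lambda_1(\nabla^2f(x))\le\Lambda$ for all $x\in\mathcal L$.*

By a), the set $\mathcal L$ is compact, so b) always holds for some $\Lambda$. We denote the minimizer by $x^*$ and put $f^*=f(x^*)$, $\kappa=L/\mu$ and $\bar\kappa=\Lambda/\mu$.

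For example, let $h_0,\dots,h_r$ satisfy $\mu I\preceq\nabla^2h_i\preceq LI$. Then a) holds for $h_0(x)+\phi(Ax)$, where $A$ has $r$ rows and $\phi$ is any convex $C^2$ function. It also holds, for every $\eta>0$, for the smoothed maximum $\eta\log\sum_{i=0}^r\exp(h_i(x)/\eta)$. The Hessian of this function is an average of the $\nabla^2h_i$ plus a positive semidefinite matrix of rank at most $r$, whose range moves with $x$. Our method is given no such representation, and none is assumed to exist.

## 3 A new damped strategy

Fix $0<c_1<c_2<1$, an integer $m\ge1$ and a number $\ell\ge1$, and put

$$\omega=1-c_2,\qquad \psi=\frac1{16\,\ell\sqrt m}. \tag{3.5}$$

Damping enters twice. The constant $\psi$ limits each update of the preconditioner. In addition, a gradient which is much larger than its predecessors is replaced by $\widehat g_k=\varphi_kg_k$, with $\varphi_k\in(0,1]$. The method runs in cycles, and $k$ counts the iterations of the current cycle.

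**Damped Dai–Yuan PNCG (D-DY-PNCG) algorithm**

**Step 0:** Set $x_1=x^0$. If $g_1=0$ then stop.

**Step 1:** Set $k=1$, $M_1=I$, $\varphi_1=1$, $\widehat g_1=g_1$, $p_1=-g_1$ and $E_1=\|g_1\|^{-2}$.

**Step 2:** Find any $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kp_k$ satisfies

$$f_{k+1}\le f_k+c_1\alpha_k\,\widehat g_k^\top p_k,\qquad g_{k+1}^\top p_k\ge c_2\,\widehat g_k^\top p_k. \tag{3.6}$$

If $g_{k+1}=0$ then stop.

**Step 3:** Compute

$$v_k=g_{k+1}-\frac{\psi}{1+\psi}\,\frac{g_{k+1}^\top p_k}{g_k^\top p_k}\,g_k,\qquad N_{k+1}=\|v_k\|_{M_k},\qquad \varphi_{k+1}=\min\Big\{1,\frac{\sqrt{m/E_k}}{N_{k+1}}\Big\}.$$

If $k=m$ or $\varphi_{k+1}<e^{-\ell}$, set $x_1:=x_{k+1}$ and go to Step 1.

**Step 4:** Set $\widehat g_{k+1}=\varphi_{k+1}g_{k+1}$, $\widehat y_k=\widehat g_{k+1}-\widehat g_k$, $E_{k+1}=E_k+(\varphi_{k+1}N_{k+1})^{-2}$, and

$$M_{k+1}=V_kM_kV_k^\top,\qquad V_k=I-\frac{\psi\,p_k\widehat y_k^\top}{p_k^\top(\psi\widehat y_k-\widehat g_k)}, \tag{3.7}$$

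$$p_{k+1}=-M_{k+1}\widehat g_{k+1}+\frac{\widehat g_{k+1}^\top M_{k+1}\widehat g_{k+1}}{(1+\psi)\,\widehat y_k^\top p_k}\,p_k. \tag{3.8}$$

Set $k:=k+1$ and go to Step 2.

Conditions (3.6) are the ordinary Wolfe conditions with constants $\varphi_kc_1$ and $\varphi_kc_2$. After division by $\varphi_{k+1}$, direction (3.8) has the form (2.3). Products with $M_k$ are computed from the stored pairs $(p_j,\widehat y_j)$, so storage and work per iteration are $O(mn)$, apart from the linesearch.

Formula (3.7) is a damped BFGS update. To see this, put $t_k=-\widehat g_k^\top s_k$, so that $V_k^{-1}=I+\psi s_k\widehat y_k^\top/t_k$. Expanding $V_k^{-\top}B_kV_k^{-1}$ gives (2.4) with

$$\bar y_k=\Big(1+\psi\frac{s_k^\top\widehat y_k}{t_k}\Big)\Big(B_ks_k+\psi\frac{s_k^\top B_ks_k}{t_k}\,\widehat y_k\Big).$$

For the analysis we change variables. Within a cycle, let $d_0=0$, $S_0=I$, $E_0=0$, and for $k\ge1$ let

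$$d_k=-\frac{p_k}{\widehat g_k^\top p_k},\qquad A_k=I-\psi d_k\widehat g_k^\top,\qquad S_k=A_k^\top B_kA_k .$$

Then $\widehat g_k^\top d_k=-1$ and $s_k=t_kd_k$, and (3.6) becomes

$$f_{k+1}\le f_k-c_1t_k,\qquad g_{k+1}^\top d_k\ge-c_2. \tag{3.9}$$

We also define

$$\rho_k=1+\widehat g_k^\top d_{k-1},\qquad \tau_k=(\widehat g_k^\top S_{k-1}^{-1}\widehat g_k)^{-1/2},\qquad q_k=\tau_k^2S_{k-1}^{-1}\widehat g_k,$$

$$T_k=I+\psi\rho_kq_k\widehat g_k^\top,\qquad \zeta_k=(1+\psi\rho_k)^2-1,\qquad D_k=\sqrt{2E_k}.$$

Note that $\widehat g_k^\top q_k=1$ and $\|q_k\|_{S_{k-1}}=\tau_k$.

**Proposition 1** *Let $f\in C^1(\mathbb R^n)$ be bounded below. Then the algorithm is well defined. At every iteration of a cycle we have $M_k\succ0$, $g_k^\top p_k<0$, and*

*(i) $d_k=d_{k-1}-\rho_kq_k$ and $S_k=T_k^\top S_{k-1}T_k=S_{k-1}+\zeta_k\tau_k^2\,\widehat g_k\widehat g_k^\top$;*

*(ii) $E_k=E_{k-1}+\tau_k^2$ and $\tau_k^2\ge E_{k-1}/m$, with equality if $\varphi_k<1$;*

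*(iii) $\|d_k\|_{S_k}\le D_k\le2\sqrt m\,\tau_k$ and $\omega\le\rho_k\le1/\psi$.*

*Proof:* We prove everything except (iii) by induction. For $k=1$ we have $\rho_1=1$, $d_1=-q_1$ and $A_1=T_1$, which gives the claims.

Assume them at $k$. Since $p_k$ is a descent direction, a step satisfying (3.6) exists. Put $\psi'=\psi/(1+\psi)$ and $d=d_k$. Then $A_k^{-1}=I+\psi'd\,\widehat g_k^\top$, so $v_k=A_k^{-\top}g_{k+1}$ and

$$N_{k+1}^2=g_{k+1}^\top S_k^{-1}g_{k+1}. \tag{3.10}$$

Hence $\tau_{k+1}=1/(\varphi_{k+1}N_{k+1})$, which proves (ii).

Now drop the index $k+1$ from $\widehat g$, $\rho$ and $q$. By (3.9) and $\varphi_{k+1}\le1$ we have $\widehat y_k^\top d=\rho\ge\omega$. Let

$$C=I+\psi'd\,\widehat g^\top,\qquad c=\frac{1+\psi\rho}{1+\psi}>0 .$$

Direct multiplication gives

$$A_kC=I+\psi d\,\widehat y_k^\top=V_k^{-1},\qquad C^\top\widehat g=c\,\widehat g,\qquad C(cq-\psi'd)=cq .$$

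Therefore $M_{k+1}=C^{-1}S_k^{-1}C^{-\top}\succ0$, and $M_{k+1}\widehat g$ is parallel to $cq-\psi'd$. The inner product of the latter vector with $\widehat g$ is $1$. Thus (3.8) yields

$$\frac{p_{k+1}}{\widehat g^\top M_{k+1}\widehat g}=-cq+\psi'd+\frac{d}{(1+\psi)\rho}=\frac c\rho\,(d-\rho q).$$

Since $\widehat g^\top(d-\rho q)=-1$, the direction $p_{k+1}$ is of descent and $d_{k+1}=d-\rho q$. Moreover,

$$CA_{k+1}=I+\psi(d-d_{k+1})\widehat g^\top=T_{k+1},$$

so $S_{k+1}=T_{k+1}^\top S_kT_{k+1}$. Expanding this product completes (i).

For (iii), observe that $T_kd_k=d_{k-1}-(1+\psi)\rho_kq_k$ and $d_{k-1}^\top S_{k-1}q_k=(\rho_k-1)\tau_k^2$. Hence

$$\|d_k\|_{S_k}^2-\|d_{k-1}\|_{S_{k-1}}^2=(1+\psi)\rho_k\big(2-(1-\psi)\rho_k\big)\tau_k^2\le\frac{1+\psi}{1-\psi}\,\tau_k^2\le2\tau_k^2 .$$

Summing gives $\|d_k\|_{S_k}\le D_k$. By (ii), $D_k^2\le2(m+1)\tau_k^2\le4m\tau_k^2$. The bound $\rho_k\ge\omega$ was shown above. Finally, the Cauchy–Schwarz inequality gives $\rho_k\le1+D_{k-1}/\tau_k\le3\sqrt m\le1/\psi$. □

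Recursion (i) combines a Kaczmarz projection of the direction with a dilation along the gradient. Recursions of this type, without the factors $\varphi_k$, underlie the relaxation subgradient methods of Krutikov and coauthors [14] [15]. The factors $\varphi_k$ supply the lower bound on $\tau_k$ in (iii), which controls the distortion of the metric in Proposition 3 below.

## 4 Convergence properties of the D-DY-PNCG method

**Theorem 1** *Let Assumption 1 hold, and let the parameters satisfy*

$$\ell\ge\log\frac{700\,\bar\kappa}{\omega},\qquad m\ge\Big(\frac{512\,r\ell^3}{\omega}\Big)^2. \tag{4.11}$$

*Put $\theta=\min\{1,\ 10^{-6}\omega^2m/(r\kappa)\}$. For any steplengths satisfying (3.6), each cycle of D-DY-PNCG multiplies $f-f^*$ by at most $1-c_1\omega\theta/96$. Consequently, for $\varepsilon\in(0,1/2]$, the method finds a point $x$ with $f(x)-f^*\le\varepsilon(f(x^0)-f^*)$ within*

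$$O\big((m+r\kappa)\log(1/\varepsilon)\big)$$

*iterations.*

By Lemma 1 in the Appendix, each iteration after the very first can be carried out with $O(\ell)$ gradient evaluations. The same holds for the first one if a number in $[\mu,\Lambda]$ is known.

We need two propositions. The first does not involve the algorithm. It produces one subspace which is valid for a whole set of gradients, although the eigenvectors of the Hessian move. It is related to the inequalities between inner and outer radii of convex bodies [19], and the selection by maximal volume is a standard device.

**Proposition 2** *Let Assumption 1 a) hold, and let $u\in\mathbb R^n$ and $h>0$. There is a subspace $\mathcal V$ of dimension at most $4r$ such that*

$$\operatorname{dist}(g(x),\mathcal V)^2\le128\,rLh\qquad\text{whenever}\qquad f(u)-f(x)-g(x)^\top(u-x)\le h .$$

*Proof:* We may assume $n>4r$. By strong convexity, $g$ is a $C^1$ diffeomorphism of $\mathbb R^n$. For $b\in\mathbb R^n$, let $x(b)$ solve $g(x)=g(u)+b$, and put

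$$F(b)=f(u)-f(x(b))-(g(u)+b)^\top(u-x(b)).$$

Then $\nabla F(b)=x(b)-u$ and $\nabla^2F(b)=\nabla^2f(x(b))^{-1}$. So $F$ is strictly convex, with minimum $F(0)=0$. Hence $\mathcal C=\{b:F(b)\le h\}$ is a compact convex neighbourhood of $0$.

Choose $b_1,\dots,b_{4r}\in\mathcal C$ with the largest Gram determinant. Let $\sigma>0$ be the smallest distance from one of these vectors to the span of the others, and suppose that it is attained by $b_{4r}$. By maximality, every point of $\mathcal C$ is within $\sigma$ of the span of $b_1,\dots,b_{4r-1}$. We take

$$\mathcal V=\operatorname{span}\{g(u),b_1,\dots,b_{4r-1}\},$$

and it remains to show that $\sigma^2\le128\,rLh$.

Let $P$ be the matrix with columns $b_i$. Let $\mathcal Q=[0,1/(4r)]^{4r}$, with centre $\bar\xi$. By convexity, $P\xi\in\mathcal C$ for all $\xi\in\mathcal Q$. Fix $0<\gamma<\sigma^2/(4L)$, and let $\xi^*$ maximize

$$\Psi(\xi)=F(P\xi)-\gamma\|\xi-\bar\xi\|^2$$

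over $\mathcal Q$.

We claim that fewer than $2r$ coordinates of $\xi^*$ lie strictly between their bounds. Otherwise, let $P_0$ consist of $2r$ columns of $P$ corresponding to such coordinates. Each diagonal entry of $(P_0^\top P_0)^{-1}$ is the inverse squared distance from a column of $P_0$ to the span of its other columns. Hence

$$\frac{r}{\lambda_{r+1}(P_0^\top P_0)}\le\operatorname{tr}\big((P_0^\top P_0)^{-1}\big)\le\frac{2r}{\sigma^2}.$$

So $\|P_0v\|^2\ge\sigma^2\|v\|^2/2$ on a subspace of dimension $r+1$. This subspace contains a unit vector $v$ such that $P_0v$ is orthogonal to $r$ leading eigenvectors of $\nabla^2f(x(P\xi^*))$. By Assumption 1 a), the second derivative of $\Psi$ at $\xi^*$ along $v$ is at least $\sigma^2/(2L)-2\gamma>0$. Both $v$ and $-v$ are feasible directions, which contradicts maximality.

Thus at least $2r$ coordinates of $\xi^*$ are at a bound, and $\|\xi^*-\bar\xi\|^2\ge2r/(8r)^2=1/(32r)$. Therefore

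$$0\le\Psi(\bar\xi)\le\Psi(\xi^*)\le h-\frac{\gamma}{32r}.$$

Letting $\gamma$ tend to $\sigma^2/(4L)$ concludes the proof. □

Now fix a cycle, with iterates $x_1,\dots,x_{K+1}$, where $K\le m$. Put

$$\Delta=f_1-f^*,\quad X=\sqrt{2\Delta/\mu},\quad G=\Lambda X,\quad u=x_1+\theta(x^*-x_1),\quad R=\theta X,\quad \delta=\theta\Delta .$$

If $f(x)\le f_1$, then $\|x-x^*\|\le X$ and $\|g(x)\|\le G$. Moreover,

$$\|u-x_1\|\le R,\qquad f(u)\le f_1-\delta,\qquad \frac{GR}{\delta}=2\bar\kappa,\qquad \frac{R^2}{\delta}=\frac{2\theta}{\mu}. \tag{4.12}$$

For $1\le k\le K$ define

$$a_k=g_k^\top(x_k-u),\qquad w_k=\rho_k\tau_k^2\varphi_ka_k,\qquad Z_k=\sum_{j=1}^kw_j .$$

The next result follows the distance to $u$ in the changing metric. This device is familiar from space dilation methods [21], and it is used for BFGS in [22].

**Proposition 3** *Under the hypotheses of Theorem 1, suppose that*

$$f_1-f_{K+1}\le c_1\omega\delta/96. \tag{4.13}$$

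*Then $a_k\ge f_k-f(u)\ge\delta/2$ for $1\le k\le K$, and*

$$GD_K\le\frac{96\,\bar\kappa}{\omega},\qquad Z_K\le\frac{384\,\theta}{\omega\mu}. \tag{4.14}$$

*Proof:* The bound on $a_k$ follows from convexity, (4.12) and (4.13). By (3.9), the sum $\bar t=t_1+\dots+t_K$ is at most $\omega\delta/96$. Put $x_0=x_1$, $t_0=0$, and

$$z_k=u-x_k,\qquad R_k=\|z_k\|_{S_k},\qquad W_k=d_k^\top S_kz_k .$$

Then $R_0\le R$ and $W_0=0$. Proposition 1 (i) gives

$$S_kd_k=S_{k-1}d_{k-1}-(\rho_k+\zeta_k)\tau_k^2\,\widehat g_k,\qquad T_kz_k=z_k-\psi\rho_k\varphi_ka_k\,q_k .$$

Using $z_k=z_{k-1}-t_{k-1}d_{k-1}$ and Proposition 1 (iii), we obtain

$$W_k\ge W_{k-1}-t_{k-1}D_{k-1}^2+w_k, \tag{4.15}$$

$$R_k\le R_{k-1}+t_{k-1}D_{k-1}+\frac{\psi w_k}{\tau_k}\le R_{k-1}+t_{k-1}D_{k-1}+2\psi\sqrt m\,\frac{w_k}{D_k}. \tag{4.16}$$

Let $U_k$ be the sum of $\tau_j^2$ over the indices $j\le k$ with $\varphi_j=1$. By Proposition 1 (ii) and induction, $E_k\le(1+1/m)^kU_k\le3U_k$. Since all the $w_j$ are positive,

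$$Z_k\ge\frac{\omega\delta}2U_k\ge\frac{\omega\delta}{12}D_k^2 .$$

Summing (4.15) now gives $W_k\ge Z_k-\bar tD_k^2\ge Z_k/2$. On the other hand, $W_k\le D_kR_k$. Hence

$$Z_k\le2D_kR_k,\qquad D_k\le\frac{24R_k}{\omega\delta},\qquad \bar tD_k\le\frac{R_k}4. \tag{4.17}$$

We claim that $R_k\le2R$ for all $k\le K$. This holds for $k=1$, because $R_1\le(1+\psi)R$. Suppose that $k\ge2$ is the first index at which it fails. Since $\psi\rho_k\le1$, we have $S_k\preceq4S_{k-1}$, so by (4.17)

$$R_k\le2(R_{k-1}+\bar tD_{k-1})\le5R .$$

As $D_1\ge1/G$, relations (4.17), (4.12) and (4.11) give

$$D_k/D_1\le GD_k\le240\,\bar\kappa/\omega\le e^{\ell-1}.$$

We sum by parts and use $Z_j/D_j\le2R_j\le2R_k$ for $j\le k$:

$$\sum_{j=1}^k\frac{w_j}{D_j}=\frac{Z_k}{D_k}+\sum_{j=1}^{k-1}\frac{Z_j}{D_j}\Big(1-\frac{D_j}{D_{j+1}}\Big)\le2R_k\Big(1+\log\frac{D_k}{D_1}\Big)\le2\ell R_k .$$

Summing (4.16) and recalling (3.5), we find

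$$R_k\le R+\bar tD_k+4\psi\sqrt m\,\ell R_k\le R+R_k/2 .$$

Thus $R_k\le2R$, a contradiction, and the claim holds.

Finally, (4.17) gives $D_K\le48R/(\omega\delta)$ and $Z_K\le192R^2/(\omega\delta)$. By (4.12), these are the bounds (4.14). □

*Proof of Theorem 1:* It suffices to show that (4.13) is impossible, so suppose that it holds. Then $x_{K+1}\ne x^*$. Since $S_K\succeq I$, relation (3.10) gives $N_{K+1}\le G$. By (4.14), $\varphi_{K+1}\ge\min\{1,1/(GD_K)\}\ge e^{-\ell}$. The cycle was therefore not cut short, and $K=m$.

We estimate $\det S_m$ in two ways. By Proposition 1 and the inequality $2\log(1+t)\ge t$ on $[0,1]$,

$$\log\det S_m=2\sum_{k=1}^m\log(1+\psi\rho_k)\ge\psi\omega m. \tag{4.18}$$

For the upper bound, note that (4.11) implies $\theta\ge1/\kappa\ge1/\bar\kappa$. Hence

$$\delta/2\le a_k\le2GX=4\bar\kappa\Delta\le8\bar\kappa^2\cdot\delta/2 .$$

Put $h_j=3^j\delta/2$ for $1\le j\le J$, where $J=\lceil\log_3(8\bar\kappa^2)\rceil\le2\ell$. For each $k$ there is a $j$ with $a_k\le h_j\le3a_k$. Moreover, since $f(u)\le f_k$,

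$$f(u)-f_k-g_k^\top(u-x_k)\le a_k .$$

Apply Proposition 2 with each $h_j$, and let $\mathcal V$ be the sum of the resulting subspaces. Then $\dim\mathcal V\le8r\ell$. As $\varphi_k\le1$,

$$\operatorname{dist}(\widehat g_k,\mathcal V)^2\le384\,rL\,\varphi_ka_k,\qquad k=1,\dots,m. \tag{4.19}$$

Write $S_m=I+\sum_k\zeta_k\tau_k^2\,\widehat g_k\widehat g_k^\top$ in an orthonormal basis formed by a basis of $\mathcal V$ and a basis of $\mathcal V^\perp$. We have $\zeta_k\le3\psi\rho_k\le3$. So, by (4.14), every diagonal entry is at most $1+3G^2E_m\le e^{2\ell}$. We apply Hadamard's inequality, using this bound on $\mathcal V$ and $\log(1+t)\le t$ on $\mathcal V^\perp$. With (4.19), this gives

$$\log\det S_m\le16r\ell^2+\sum_{k=1}^m\zeta_k\tau_k^2\operatorname{dist}(\widehat g_k,\mathcal V)^2\le16r\ell^2+1152\,\psi rLZ_m .$$

By (3.5) and (4.11), $16r\ell^2\le\psi\omega m/2$. By (4.14) and the choice of $\theta$, the last term is at most

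$$442368\,\psi r\kappa\theta/\omega\le0.45\,\psi\omega m .$$

Together these contradict (4.18).

Each cycle therefore decreases $f$ by more than $c_1\omega\theta\Delta/96$. A cycle has at most $m$ iterations, and $m/\theta=\max\{m,10^6r\kappa/\omega^2\}$. The iteration bound follows. □

## 5 Two consequences and a lower bound

Adding a multiple of $\|x-v\|^2$ to $f$ shifts all the Hessian eigenvalues equally. The method can therefore serve as the inner solver of a proximal point scheme.

We use the following result of Frostig, Ge, Kakade and Sidford [8]. Let $f$ be $\mu$-strongly convex and let $\nu\ge2\mu$. Suppose that a routine, started at any given $v$, divides the optimality gap of $f+\frac\nu2\|\cdot-v\|^2$ by $4(1+2\nu/\mu)^{3/2}$. Then $O(\sqrt{\nu/\mu}\,\log(1/\varepsilon))$ calls to the routine suffice to reduce the gap of $f$ by a factor $\varepsilon$.

**Corollary 1** *Let $f\in C^2(\mathbb R^n)$ satisfy $\lambda_{r+1}(\nabla^2f)\le L$ and $\lambda_1(\nabla^2f)\le\Lambda$ on all of $\mathbb R^n$, where $1\le r<n$ and $0<L\le\Lambda$. Suppose that the constants below are known. With an outer proximal loop, the following total numbers of D-DY-PNCG iterations suffice.*

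*(i) If $\nabla^2f\succeq\mu I\succ0$ and $L\ge2r\mu$, the gap is reduced by a factor $\varepsilon\le1/2$ in*
$$O\big(r^{3/2}\sqrt{L/\mu}\,\log^7(2\Lambda/\mu)\log(1/\varepsilon)\big)\ \text{iterations}.$$

*(ii) If $f$ is possibly nonconvex, bounded below, and $\nabla^2f\succeq-LI$, a point with $\|g(x)\|\le\varepsilon$ is found in*
$$O\big(r^2\log^7(2\Lambda/L)\,\big(1+L(f(x^0)-\inf f)/\varepsilon^2\big)\big)\ \text{iterations}.$$

*Proof:* In each subproblem take the smallest $\ell$ and $m$ allowed by (4.11).

(i) Take $\nu=L/r$. The subproblems satisfy Assumption 1 with $\kappa\le r+1$ and $\bar\kappa\le\Lambda/\mu$. By Theorem 1, each call costs $O(r^2\log^7(2\Lambda/\mu))$ iterations, and the result of [8] applies.

(ii) Given the current point $v$, put $f_v=f+L\|\cdot-v\|^2$. This function satisfies Assumption 1 with $L$, $3L$, $\Lambda+2L$ in place of $\mu$, $L$, $\Lambda$. Starting at $v$, reduce its gap by the factor $L/(\Lambda+2L)$, and call the result $x$. This takes $O(r^2\log^7(2\Lambda/L))$ iterations. We have

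$$\|\nabla f_v(x)\|^2\le2(\Lambda+2L)(f_v(x)-\min f_v)\le2L(f(v)-\min f_v)\le4L(f(v)-f_v(x)).$$

Hence

$$\|g(x)\|^2\le2\|\nabla f_v(x)\|^2+8L^2\|x-v\|^2\le8L(f(v)-f(x)).$$

Set $v:=x$ and repeat. Each outer step with $\|g(x)\|>\varepsilon$ decreases $f$ by at least $\varepsilon^2/(8L)$. □

In the bound for the linear conjugate gradient method, $r$ and $\sqrt\kappa$ are added. We now show that for general functions a product of powers of $r$ and $\kappa$ is unavoidable. The example adapts the classical shifted maximum function and its local smoothing (see [9]).

**Proposition 4** *Let $\kappa=L/\mu\ge2$ and $n=\lfloor\sqrt{r\kappa}/8\rfloor>r\ge1$. There is a function on $\mathbb R^n$ satisfying Assumption 1, with $\Lambda=rL$ and $x^0=0$, with the following property. Any method whose trial points and output lie in the span of the previously evaluated gradients needs at least $n$ gradient evaluations to reduce the gap below half of its initial value.*

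*Proof:* Put $\eta=8/(rL)$. Let $\chi\in C^2(\mathbb R)$ vanish on $(-\infty,0]$. Let $\chi''$ interpolate linearly the values $0$, $L/2$, $rL/2$ at the points $0$, $\eta/2$, $\eta$, and be constant afterwards. Then $\chi'(\eta/2)=1/r$ and $\chi'(\eta)>1$. Denoting coordinates by superscripts, define

$$\phi(v)=\min_{t\in\mathbb R}\Big\{t+\sum_{i=1}^n\chi(v^{(i)}-t)\Big\}.$$

The minimizer $t(v)$ is the unique solution of $\sum_i\chi'(v^{(i)}-t)=1$. By the implicit function theorem it is $C^1$. So $\phi$ is $C^2$, with

$$\partial_i\phi(v)=\chi'(v^{(i)}-t(v)),\qquad 0\preceq\nabla^2\phi(v)\preceq\operatorname{diag}\big(\chi''(v^{(i)}-t(v))\big).$$

An entry of the last matrix exceeds $L/2$ only if $\partial_i\phi>1/r$, which happens for fewer than $r$ indices. Also, $t(v)\ge\max_jv^{(j)}-\eta$. It follows that

$$\max_jv^{(j)}-\eta\le\phi(v)\le\max_jv^{(j)},$$

and that $\partial_i\phi(v)=0$ whenever $v^{(i)}\le\max_jv^{(j)}-\eta$.

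Let

$$f(x)=\phi\big(x^{(1)}-\eta,\ x^{(2)}-2\eta,\ \dots,\ x^{(n)}-n\eta\big)+\frac\mu2\|x\|^2 .$$

This function satisfies Assumption 1 with $\Lambda=rL$. If $x$ is supported on the first $k$ coordinates, then $g(x)$ is supported on the first $k+1$. After fewer than $n$ evaluations, the output thus has $x^{(n)}=0$. Since $32n(n+1)\le r\kappa$, this gives

$$f(x)\ge-(n+1)\eta\ge-\frac1{4\mu n}.$$

The point with all coordinates equal to $-1/(\mu n)$ shows that $f^*\le-1/(2\mu n)$. As $f(0)\le0$, we obtain $f(x)-f^*\ge-f^*/2\ge(f(0)-f^*)/2$. □

For instance, let $\kappa=r^2$ with $r$ large. On a quadratic, the gap is halved in $O(r)$ conjugate gradient iterations. Proposition 4 requires order $r^{3/2}$ evaluations, although $\Lambda/\mu$ is only $r^3$.

## 6 Conclusions and future work

Under Assumption 1, a limited memory preconditioner made of damped BFGS updates replaces the condition number $\Lambda/\mu$, in the complexity of a nonlinear conjugate gradient method, by $rL/\mu$ plus a term of order $r^2\log^6(2\Lambda/\mu)$. The result is global and independent of the dimension. It allows inexact linesearches, and no bound on the preconditioners is assumed.

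The constants in (4.11) are far too large to guide an implementation, and we make no claim about practical performance. Three questions remain open:

- whether the memory can be reduced from order $r^2$ to order $r$, up to logarithms;
- where the optimal complexity lies between the lower bound $\sqrt{r\kappa}$ of Proposition 4 and the upper bound $r^{3/2}\sqrt\kappa$ of Corollary 1, up to logarithms;
- whether the nonconvex bound of Corollary 1 can be obtained without an outer loop.

## Appendix

Here we bound the cost of Step 2.

**Lemma 1** *Let Assumption 1 and (4.11) hold, and let a number $\lambda\in[\mu,\Lambda]$ be given. Then a steplength satisfying (3.6) can be found with $O(\ell)$ gradient evaluations. After the very first iteration one may take $\lambda=s^\top y/s^\top s$, where $(s,y)$ is the most recent pair.*

*Proof:* Put $\pi(t)=g(x_k+td_k/\|d_k\|^2)^\top d_k$. Then $\pi(0)=-1/\varphi_k\in[-e^\ell,-1]$ and $\pi'\ge\mu$. While $\pi(t)\le0$, the trial point stays in $\mathcal L$, so $\pi'(t)\le\Lambda$ there.

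The set $\{t:-c_2\le\pi(t)\le-c_1\}$ is therefore an interval of length at least $(c_2-c_1)/\Lambda$, contained in $(0,e^\ell/\mu]$. Since $\pi$ is increasing, every point of this interval gives a step satisfying (3.9).

Start from $t=1/\lambda$ and double $t$ until $\pi(t)\ge-c_2$. Then bisect $[0,t]$ until a point of the interval is found. Both phases take $O(\log(e^\ell\bar\kappa))=O(\ell)$ evaluations. The last assertion holds because every step lies in the convex set $\mathcal L$. □
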